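# A Short Proof of the Stability and Safety Guarantees for Approximately Conjugate Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutkus, Wang, Lindemann, and Tu showed that a Lipschitz Lyapunov or barrier function with a linear rate for a latent model also certifies the true system, up to a margin proportional to a conjugacy error. Their result has eight cases: stability or safety, forward or backward conjugacy, and continuous or discrete time. We derive all eight, with the same constants, from a single one-line estimate. Once certificates are not required to be positive, a barrier function is a negated certificate, and backward conjugacy is forward conjugacy for the identity encoder. In continuous time we keep the original forward completeness assumption and add no hypothesis. In discrete time we state two domain conventions that the original proof uses tacitly, and show by example that neither can be deleted.

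## I. Introduction

A controller designed on a low-dimensional model must eventually run on the full system. Lutkus et al. [1] determined how much of a latent Lyapunov or barrier guarantee survives this passage. They bound the model error by $\gamma$, measured either in the latent space (forward conjugacy) or in the state space (backward conjugacy). For an $L$-Lipschitz certificate, the guarantee then degrades by a multiple of $L\gamma$.

Their proof is elementary, but it proceeds case by case. Four separate estimates give the Lyapunov inequalities, and the longest expands a pseudo-inverse through several displays. The inequalities are integrated by the comparison lemma or summed as a geometric series. The four barrier cases follow by analogy. This raises the question: *how many of these cases need an argument of their own?*

We show that only one does. The idea is already visible in the continuous-time stability theorem [1, Thm. 1]. Let $E$ be the encoder, $g$ the latent closed loop, and $V$ an $L$-Lipschitz function with $\partial V\,g\le-\rho V$. Forward conjugacy says that $z_t=E(x_t)$ satisfies $\|\dot z_t-g(z_t)\|\le\gamma$. Hence, on the domain where these hypotheses hold,

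$$\frac{d}{dt}\Big[e^{\rho t}\Big(V(z_t)-\frac{L\gamma}{\rho}\Big)\Big]=e^{\rho t}\big[\partial V(z_t)\dot z_t+\rho V(z_t)-L\gamma\big]\le0,$$

which is the desired bound. Backward conjugacy says that $\|\dot x_t-\hat f(x_t)\|\le\gamma$ for a field $\hat f$ with $\partial E\,\hat f=g\circ E$, and the Lipschitz assumption is now placed on $\overline V=V\circ E$. The chain rule gives $\partial\overline V\hat f\le-\rho\overline V$, so this is the case just proved, with $(x_t,\hat f,\overline V)$ in place of $(z_t,g,V)$. The function $\overline V$ is usually not a Lyapunov function, since it vanishes on all of $E^{-1}(0)$. This does no harm, because positivity was never used.

Our contributions are the following.

1. We reduce backward conjugacy to forward conjugacy by allowing certificates of either sign (Lemma 1).
2. We prove one estimate for both kinds of time (Theorem 1), and obtain Theorems 1–4 of [1] from it by substitution (Theorems 2 and 3). As in [1], continuous time requires forward completeness.
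3. We identify the two domain conventions, (C1) and (C2) below, under which the discrete-time statements of [1] hold and under which we prove them. Section VII gives counterexamples without them.

### A. Related Work

*Latent certificates.* The transfer theorems and the conjugacy conditions are due to [1]. Wu et al. [2] invoke the safety theorem as a known result. The shortest later treatment that we know is in Mootz et al. [3, Sec. IV-A]. It covers the continuous-time, forward-conjugate barrier case, by splitting off the model residual and checking the derivative on the boundary of the set. It does not treat the other seven cases or the decay bound. Transfer by simulation functions is studied in [4].

*Perturbed systems.* The robustness of Lipschitz Lyapunov functions to bounded perturbations is classical, going back to the total stability theory of Malkin and Yoshizawa; see [5] and [6, Ch. 9]. Our estimate is of this kind, and the integrating factor is the usual one from Grönwall's inequality. Absorbing a disturbance by shifting a level set is the idea behind input-to-state safety [7]. Taylor et al. [8] view a projected trajectory as the solution of a disturbed system.

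*Maps between systems.* Lyapunov functions are well known to pull back along maps that intertwine two dynamics exactly; see, e.g., [9]. Bierwart and Mauroy [10] compare a vector field with a surrogate for which a Koopman-based candidate is an exact Lyapunov function. Our common notation for the two kinds of time is an elementary form of the coalgebraic viewpoint of [11], and [12] relates Lyapunov and barrier conditions by reversing an order. We claim none of these ingredients, only their use to collapse the cases of [1]. No result from the cited works is used in the proofs.

**Notation.** We write $\partial F$ for the Jacobian of $F$, $A^\dagger$ for the Moore–Penrose pseudo-inverse of $A$, and $\|\cdot\|$ for the Euclidean norm. A bar denotes composition with the encoder, so $\overline W=W\circ E$. Level sets of a function are subsets of its domain, and $0^0=1$.

## II. Problem Formulation

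For a path $y_t$, let $y_t^+$ denote $\dot y_t$ in continuous time and $y_{t+1}$ in discrete time. Thus a constant $c$ has $c^+=0$ or $c^+=c$, respectively. Fix an encoder $E:\mathbb R^{n_x}\to\mathbb R^{n_z}$ and the two closed loops

$$x_t^+=f(x_t),\qquad z_t^+=g(z_t),$$

which are called $f^{(\pi)}$ and $f_z^{(\pi)}$ in [1]. Fix also $\mathcal D_z\subseteq\mathbb R^{n_z}$, and let $\mathcal D_x=E^{-1}(\mathcal D_z)$.

In continuous time, $\mathcal D_z$ is open, and $E$ and all solutions are differentiable. *Forward completeness* has the meaning given in [1, Thm. 1]: the maximal $\mathcal D_x$-valued solutions are defined for all $t\ge0$.

For a map $F$, assumed differentiable on an open set in continuous time, define

$$F_y^+(v):=\begin{cases}\partial F(y)\,v&\text{in continuous time,}\\ F(v)&\text{in discrete time.}\end{cases}$$

We use two rules, the second for real-valued $L$-Lipschitz $F$:

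$$(F(y_t))^+=F^+_{y_t}(y_t^+),\qquad (G\circ F)^+_y=G^+_{F(y)}\circ F^+_y,\tag{1}$$

$$|F_y^+(v)-F_y^+(v')|\le L\|v-v'\|.\tag{2}$$

In discrete time both restate definitions. In continuous time (1) is the chain rule. To get (2), divide $|F(y+\epsilon v)-F(y+\epsilon v')|\le\epsilon L\|v-v'\|$ by $\epsilon$ and let $\epsilon\downarrow0$.

## III. Forward and Backward Conjugacy

In this notation, Definitions 1 and 2 of [1] read as follows.

**Definition 1 (Approximate Conjugacy).** The model $g$ is *$\gamma$-forward-conjugate* if

$$\|E_x^+(f(x))-g(E(x))\|\le\gamma\quad\text{for all }x\in\mathcal D_x.\tag{3}$$

It is *$\gamma$-backward-conjugate* if

$$\|f(x)-\hat f(x)\|\le\gamma\quad\text{for all }x\in\mathcal D_x.\tag{4}$$

In continuous time, $\hat f(x)=\partial E(x)^\dagger g(E(x))$, where $\partial E(x)$ is required to have full row rank. In discrete time, $\hat f(x)=R(g(E(x)))$, where $R$ is a right inverse of $E$.

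Either way, $\hat f(x)$ is obtained by applying a right inverse of $E_x^+$ to $g(E(x))$. The only property of $\hat f$ that we need is the resulting identity

$$E_x^+(\hat f(x))=g(E(x)).\tag{5}$$

The theorems of [1] assume that a latent function $W$ satisfies one of two conditions:

- **(i)** $W$ is $L$-Lipschitz on $\mathcal D_z$, and (3) holds.
- **(ii)** $\overline W$ is $L$-Lipschitz on $\mathcal D_x$, and (4) holds.

In continuous time the domain of $W$ is $\mathcal D_z$. In discrete time $W$ is also evaluated at successor states, so we allow a larger domain. There we read the hypotheses as the proof of [1, Lem. 2] does.

**(C1)** *For $x\in\mathcal D_x$, the Lipschitz bound applies to the two successors being compared. These are $E(f(x))$ and $g(E(x))$ in (i), and $f(x)$ and $\hat f(x)$ in (ii). In (ii), $R$ is a right inverse at the points $g(E(x))$ to which it is applied.*

## IV. Latent Certificates

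We keep the decrease condition of a Lyapunov function and discard its sign condition.

**Definition 2 (Certificate).** Let $a<0$ in continuous time and $0\le a<1$ in discrete time. A real function $W$, differentiable in continuous time, is an *$a$-certificate* for $g$ on $\mathcal D_z$ if

$$W_z^+(g(z))\le aW(z)\quad\text{for all }z\in\mathcal D_z.\tag{6}$$

Certificates, unlike Lyapunov functions, pull back through any encoder satisfying (5). This removes the backward case.

**Lemma 1 (Reduction to Forward Conjugacy).** *Let $W$ be an $a$-certificate for $g$ on $\mathcal D_z$ satisfying (ii). Then $\overline W$ is an $a$-certificate for $\hat f$ on $\mathcal D_x$, and it satisfies (i) for the identity encoder and the model $\hat f$, with the same $L$ and $\gamma$.*

*Proof.* By (1), (5), and (6), for $x\in\mathcal D_x$,

$$\overline W{}_x^+(\hat f(x))=W^+_{E(x)}(g(E(x)))\le a\overline W(x).$$

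Condition (i) for $(\mathrm{Id},\hat f,\overline W,\mathcal D_x)$ is, word for word, condition (ii) for $(E,g,W,\mathcal D_z)$. ∎

Let $c$ be the constant that solves

$$c^+=ac+L\gamma,\tag{7}$$

so that $c=-L\gamma/a$ in continuous time and $c=L\gamma/(1-a)$ in discrete time. Let $\varphi_t=e^{at}$ or $\varphi_t=a^t$, respectively. In both cases $0\le\varphi_t\le1$ and $\varphi_t\to0$.

**Theorem 1 (Transfer Guarantee).** *Let $W$ be an $a$-certificate for $g$ on $\mathcal D_z$ satisfying (i) or (ii). Assume forward completeness in continuous time and (C1) in discrete time. Let $\beta\in[c,\infty]$ be such that $\mathcal W_\beta:=\{x\mid\overline W(x)\le\beta\}$ lies in $\mathcal D_x$. Then $\mathcal W_\beta$ is forward invariant, and for $x_0\in\mathcal W_\beta$ and all $t\ge0$,*

$$\overline W(x_t)\le\varphi_t\overline W(x_0)+(1-\varphi_t)c.\tag{8}$$

*Proof.* By Lemma 1 we may assume (i). Fix $t$ and suppose that $x_s\in\mathcal D_x$ for $s<t$. In continuous time this holds for every $s\ge0$, by forward completeness. Put $z_s=E(x_s)$ and $w_s=W(z_s)-c$. For $s<t$, (1) and (3) give $\|z_s^+-g(z_s)\|\le\gamma$, so

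$$w_s^+\overset{(1)}{=}W^+_{z_s}(z_s^+)-c^+\overset{(2)}{\le}W^+_{z_s}(g(z_s))+L\gamma-c^+\overset{(6),(7)}{\le}aw_s.\tag{9}$$

The derivative, or increment, of $s\mapsto\varphi_{t-s}w_s$ is a nonnegative multiple of $w_s^+-aw_s$. This function therefore does not increase between $0$ and $t$. Thus $w_t\le\varphi_tw_0$, which is (8).

The right side of (8) is a convex combination of two numbers that are at most $\beta$. Hence $x_t\in\mathcal W_\beta\subseteq\mathcal D_x$. In discrete time this also carries the supposition from $t$ to $t+1$, and it is vacuous at $t=0$. ∎

**Remark 1 (What the Proof Uses).** The model error is estimated only once, in (9). The only facts from analysis are the chain rule and the monotonicity of a function with nonpositive derivative. No formula for the pseudo-inverse, comparison lemma, or geometric series is needed. Neither are the standing assumptions of [1] that $E(0)=0$ and that the origin is an equilibrium.

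**Remark 2 (Staying in the Domain).** Suppose continuous-time solutions are only known to exist for all time in $\mathbb R^{n_x}$. The theorem still holds if $\mathcal W_\beta$ is closed. Before a first exit time $\tau$ from the open set $\mathcal D_x$, the proof keeps the solution in $\mathcal W_\beta$. Closedness then gives $x_\tau\in\mathcal W_\beta\subseteq\mathcal D_x$, a contradiction.

## V. Latent Lyapunov Functions

A Lyapunov function in [1] is a positive definite $V$ satisfying, on $\mathcal D_z$,

- $\partial V(z)g(z)\le-\rho V(z)$ with $\rho>0$, in continuous time;
- $V(g(z))\le\rho V(z)$ with $\rho\in[0,1)$, in discrete time.

Set $\mathcal V_\alpha=\{x\mid\overline V(x)\le\alpha\}$ and $\alpha_0=\sup\{\alpha>0\mid\mathcal V_\alpha\subseteq\mathcal D_x\}$. Attraction to $\mathcal V_\alpha$ means $\limsup_{t\to\infty}\overline V(x_t)\le\alpha$, which is the sense established in [1]. The proof of [1, Thm. 2] relies on a second discrete-time convention.

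**(C2)** *$L\gamma/(1-\rho)\le\alpha_0$ and $\mathcal V_{\alpha_0}\subseteq\mathcal D_x$.*

This is automatic when the domain of $V$ is exactly $\mathcal D_z$, as written in [1], since then $\alpha_0=\infty$ and $\mathcal V_{\alpha_0}=\mathcal D_x$.

**Theorem 2 (Stability Guarantee [1, Thms. 1 and 2]).** *Let $V$ be a Lyapunov function satisfying (i) or (ii).*

*(a) In continuous time, assume forward completeness. For $x_0\in\mathcal V_{\alpha_0}$ and $t\ge0$,*

$$\overline V(x_t)\le\big(\overline V(x_0)-L\gamma/\rho\big)e^{-\rho t}+L\gamma/\rho.$$

*Each $\mathcal V_\alpha$ with $\alpha\in[L\gamma/\rho,\alpha_0]$ is forward invariant, and $\mathcal V_{L\gamma/\rho}$ attracts every trajectory starting in $\mathcal V_{\alpha_0}$.*

*(b) In discrete time, assume (C1) and (C2). For $x_0\in\mathcal V_{\alpha_0}$ and $t\ge0$,*

$$\overline V(x_t)\le\rho^t\,\overline V(x_0)+L\gamma/(1-\rho).$$

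*Each $\mathcal V_\alpha$ with $\alpha\in[L\gamma/(1-\rho),\alpha_0]$ is forward invariant, and $\mathcal V_{L\gamma/(1-\rho)}$ attracts every trajectory starting in $\mathcal V_{\alpha_0}$.*

*Proof.* Apply Theorem 1 to $W=V$, with $a=-\rho$ in (a) and $a=\rho$ in (b). The choice $\beta=\alpha$ gives invariance, and $\beta=\alpha_0$ gives the bounds. Attraction follows by letting $t\to\infty$. ∎

## VI. Latent Barrier Functions

Given a safe set $\mathcal S_x$, let $\mathcal S_z=(E(\mathcal S_x^c))^c$, and assume as in [1] that $\mathcal S_z\subseteq\mathcal D_z$. A barrier function $h$ satisfies, on $\mathcal D_z$,

- $\partial h(z)g(z)\ge-\alpha h(z)$ with $\alpha>0$, in continuous time;
- $h(g(z))\ge(1-\alpha)h(z)$ with $\alpha\in(0,1]$, in discrete time.

**Theorem 3 (Safety Guarantee [1, Thms. 3 and 4]).** *Let $h$ be a barrier function satisfying (i) or (ii), with $\{z\mid h(z)\ge-L\gamma/\alpha\}\subseteq\mathcal S_z$. Assume forward completeness in continuous time and (C1) in discrete time. Then*

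$$\mathcal C_x^\gamma=\{x\mid\overline h(x)\ge-L\gamma/\alpha\}$$

*is a forward invariant subset of $\mathcal S_x$.*

*Proof.* The function $W=-h$ is a certificate with $a=-\alpha$ in continuous time and $a=1-\alpha$ in discrete time. In both cases $c=L\gamma/\alpha$, and

$$\mathcal W_c=\mathcal C_x^\gamma\subseteq E^{-1}(\mathcal S_z)\subseteq\mathcal S_x\cap\mathcal D_x.$$

Apply Theorem 1 with $\beta=c$. ∎

## VII. Examples

The proofs are complete. The examples below show why the statements take the form they do.

### A. The Estimate Is Attained

On $\mathbb R$, take $E=\mathrm{Id}$, $g(z)=az$, $f(x)=ax+\gamma$, and $W(z)=Lz$. Then (9), and hence (8), holds with equality in both kinds of time.

### B. The Discrete Time Conventions Are Needed

Take $E=\mathrm{Id}$, $\mathcal D_z=(-1,1)$, $g=0$, $f(x)=2x$, and $V(z)=|z|$. Then (i) holds with $L=1$ and $\gamma=2$, and we may take $\rho=0$, so that $c=2$. One trajectory is $\tfrac12,1,2,4,\dots$

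*Without (C1).* If $V$ is defined only on $\mathcal D_z$, then (C2) holds, but $\mathcal V_2=(-1,1)$ is not forward invariant. The safety statement fails in the same way for $h=-V$, $\alpha=1$, and $\mathcal S_x=(-1,1)$.

*Without (C2).* If $V(z)=|z|$ on all of $\mathbb R$, then (C1) holds and $\alpha_0=1<c$. Now $x_0=\tfrac12$ lies in $\mathcal V_{\alpha_0}$, but $\overline V(x_3)=4$ exceeds the bound $2$.

### C. Attraction Is Measured by the Certificate

In continuous time, let $\dot p=p(q-1)$, $\dot q=q$, and $E(p,q)=pe^{-q}$. The model $g(z)=-z$ satisfies (3) with $\gamma=0$, and Theorem 2(a) applies to $V(z)=z^2$ on $(-1,1)$. Here $\mathcal V_0=\{p=0\}$, yet the solution from $(1,1)$ has $p_t=\exp(e^t-1-t)\to\infty$. Attraction therefore cannot be strengthened to convergence in Euclidean distance.

## VIII. Conclusion and Future Work

With forward completeness in continuous time and the domain conventions in discrete time, the four transfer theorems of [1] are instances of the single estimate (9). Negation turns barrier functions into certificates, and pulling back turns backward conjugacy into forward conjugacy.

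Lemma 1 uses only (5), so any field $\hat f$ satisfying that identity may replace the one in Definition 1. It would be useful to know whether optimizing this choice during training gives smaller certified margins in practice.

## References

[1] P. Lutkus, K. Wang, L. Lindemann, and S. Tu, "Latent representations for control design with provable stability and safety guarantees," arXiv:2505.23210, 2025. We follow the version that assumes forward completeness.

[2] W. Wu, P. Xie, Z. Zhang, Y. Huang, K. H. Johansson, and A. Alanwar, "From points to sets: Set-based safety verification in the latent space," arXiv:2604.05799, 2026.

[3] J. Mootz, Z. Nili Ahmadabadi, and R. Akhavian, "Latent safety filters: When a lossy encoder admits a transferable certificate," arXiv:2610.04297, 2026.

[4] N. Bousias, C. Stamouli, A. Tsiamis, and G. Pappas, "On transferring safety certificates across dynamical systems," arXiv:2602.03987, 2026.

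[5] T. Yoshizawa, *Stability Theory by Liapunov's Second Method*. Mathematical Society of Japan, 1966.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Systems Letters*, vol. 3, no. 1, pp. 108–113, 2019.

[8] A. J. Taylor, V. D. Dorobantu, M. Krishnamoorthy, H. M. Le, Y. Yue, and A. D. Ames, "A control Lyapunov perspective on episodic learning via projection to state stability," arXiv:1903.07214, 2019.

[9] T. O. Rot and R. C. A. M. Vandervorst, "Functoriality and duality in Morse–Conley–Floer homology," arXiv:1409.4649, 2014.

[10] F.-G. Bierwart and A. Mauroy, "Error bounds on analytic Koopman-based Lyapunov functions," arXiv:2603.29351, 2026.

[11] A. D. Ames, S. Mattenet, and J. Moeller, "Categorical Lyapunov theory II: Stability of systems," arXiv:2505.22968, 2025.

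[12] A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, "Safety of layered control systems via control barrier morphisms," arXiv:2610.38108, 2026.
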